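\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{xspace}
\newcommand{\codename}{\textsf{HaPPY-Mine}\xspace}

\title{\codename: Simplifying the Equilibrium Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A proof-of-work blockchain can influence who mines by letting its block
reward depend on the total hashrate. In the \codename family of Kiffer and
Rajaraman, the reward is constant up to a threshold hashrate and decays as a
power of the hashrate beyond it. Their main theorem describes the pure Nash
equilibria for finitely many miners, at least two, with positive linear costs.
Its proof treats three regimes separately, excludes them from one another, and
relies on an earlier theorem for static rewards.

In this work we give a short, self-contained proof of the whole theorem. One
derivative yields a two-sided inequality that characterizes a miner's best
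response in every regime. Summing this inequality over the miners determines
the total hashrate, and rescaling the sum produces an equilibrium. The proof
includes the global optimality of each miner's choice, although utilities need
not be concave, and it contains the static theorem as a special case.
\end{abstract}

\section{Introduction}

Miners in a proof-of-work system buy hashrate and divide a block reward in
proportion to what they buy. They pay different prices for hardware and power,
and Arnosti and Weinberg~\cite{AW} showed that under a static reward even small
differences can leave most of the hashrate with a few miners. Kiffer and
Rajaraman~\cite{KR} responded with \codename, which lowers the reward once the
total hashrate passes a threshold $Q$.

Their case for the design rests on one result~\cite[Theorem~1]{KR}. It says
that a pure equilibrium exists, that the costs determine the total hashrate and
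the set of participants, and that the equilibrium is unique unless the total is
exactly $Q$. It also gives explicit formulas. The proof has a proposition and a
lemma for each of the three regimes (total below, at, and above $Q$), followed
by a further argument for games with few miners. The first regime is imported
from~\cite{AW}. Can a single argument handle all of these cases?

\subsection{Main contributions}
We work throughout with $m\ge2$ miners with positive linear costs, any threshold
$Q>0$, and any decay exponent $\delta\ge0$.
\begin{enumerate}
\item We characterize best responses by one inequality
(Proposition~\ref{prop:br}). It applies in all three regimes, to participants
and non-participants alike, and it is both necessary and sufficient.
\item We show that the sum of these inequalities characterizes the equilibrium
hashrate (Lemma~\ref{lem:total}). One explicit profile gives existence in every
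regime, and the theorem of~\cite{KR} follows by substitution
(Theorem~\ref{thm:main}).
\item We observe that the equilibrium reward per unit of hashrate is the median
of three numbers. This recovers the monotonicity in $\delta$ of participation
and of total hashrate (Corollary~\ref{cor:median}).
\end{enumerate}
The proofs use only one-variable calculus and invoke no earlier equilibrium
result. The ideas of summing market shares and of using a monotone elasticity
come from oligopoly and contest theory, and we credit them in
Section~\ref{sec:related}. Our contribution is the short proof built from them.

\smallskip
\noindent\textbf{Outline of the paper.}
Section~\ref{sec:background} fixes the model. Section~\ref{sec:br} solves the
problem of a single miner, and Section~\ref{sec:eq} deduces the theorem.
Section~\ref{sec:discussion} compares the proof with the earlier ones, and
Section~\ref{sec:related} covers related work.

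\section{Background}
\label{sec:background}

\noindent\textbf{The mining game.}
Fix $Q>0$, $\delta\in[0,\infty)$, and $m\ge2$ miners with costs
$0<c_1\le\dots\le c_m<\infty$. Miner $i$ chooses a hashrate $q_i\ge0$, and
$H=\sum_j q_j$ denotes the total. The block reward $r(H)=\min(1,(Q/H)^\delta)$
is shared proportionally. For $H>0$, miner $i$ therefore has utility
\[
U_i(q)=q_i\bigl(p(H)-c_i\bigr),\qquad\text{where}\quad
p(H)=\frac{r(H)}{H}=
\begin{cases}
1/H & \text{if } H\le Q,\\
Q^\delta/H^{\delta+1} & \text{if } H\ge Q.
\end{cases}
\]
All utilities are $0$ when $H=0$.\footnote{This convention and the positivity of
costs belong to the model of~\cite{AW}, on which~\cite{KR} builds. Positivity is
needed to state the theorem: if $c_1=0$, the equation $X(c^*)=1$ below does not
determine $c^*$.} We call $p(H)$ the \emph{yield}. It is a continuous, strictly
decreasing bijection of $(0,\infty)$ onto itself, with $p(Q)=1/Q$. The static
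reward is the case $\delta=0$. By an equilibrium we always mean a pure Nash
equilibrium.

\smallskip
\noindent\textbf{The two cost thresholds.}
Write $[z]^+=\max(z,0)$. As in~\cite{AW,KR}, let
\[
X(c)=\sum_i\,[1-c_i/c]^+\qquad(c>0).
\]
This function is continuous, vanishes up to $c_1$, and then increases strictly
towards the limit $m$. So there is a unique $c^*$ with $X(c^*)=1$ and, if
$m>\delta+1$, a unique $c^\dagger$ with $X(c^\dagger)=\delta+1$. If
$m\le\delta+1$ we set $c^\dagger=\infty$. In either case $c^*\le c^\dagger$, and
for every $c\in(0,\infty)$,
\begin{equation}\label{eq:signs}
\operatorname{sgn}(X(c)-1)=\operatorname{sgn}(c-c^*),\qquad
\operatorname{sgn}(X(c)-\delta-1)=\operatorname{sgn}(c-c^\dagger).
\end{equation}

\section{Best Response to a Hashrate-Pegged Reward}
\label{sec:br}

We first ask how much hashrate one miner should buy when the others are held
fixed. The answer involves the \emph{elasticity} $k(H)=-Hp'(H)/p(H)$, which is
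$1$ for $H<Q$ and $\delta+1$ for $H>Q$. Let $k_-(H)$ and $k_+(H)$ be its left
and right limits. Both equal $k(H)$ for $H\ne Q$, while $k_-(Q)=1$ and
$k_+(Q)=\delta+1$.

\begin{proposition}[Condition for a best response]
\label{prop:br}
In a profile $q$, miner $i$ plays a best response if and only if $H>0$ and
\begin{equation}\label{eq:br}
k_-(H)\,\frac{q_i}{H}\;\le\;\Bigl[1-\frac{c_i}{p(H)}\Bigr]^+\;\le\;
k_+(H)\,\frac{q_i}{H}.
\end{equation}
\end{proposition}
\begin{proof}
Let $S=H-q_i$, and let $u(y)$ be the utility of miner $i$ from playing $y$.

If $S=0$, then $u(0)=0$, while on $y>0$ the function $u(y)=r(y)-c_iy$ is strictly
decreasing and is positive near $0$. So no best response exists. The stated
condition fails too, since $H>0$ would give
$k_-(H)q_i/H\ge1>[1-c_i/p(H)]^+$.

If $S>0$, then $u$ is continuous on $[0,\infty)$, and for $S+y\ne Q$,
\[
u'(y)=p(S+y)\,g(y),\qquad\text{where}\quad
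g(y)=1-\frac{c_i}{p(S+y)}-k(S+y)\,\frac{y}{S+y}.
\]
Each of $1/p(S+y)$, $k(S+y)$ and $y/(S+y)$ is nonnegative and nondecreasing in
$y$, so $g$ is nonincreasing. Its one-sided limits at $q_i$ are
\[
g_\pm=1-\frac{c_i}{p(H)}-k_\pm(H)\,\frac{q_i}{H}.
\]
If $g_+>0$, a small increase of $q_i$ is profitable. If $q_i>0$ and $g_-<0$, a
small decrease is profitable. Otherwise $g\ge0$ to the left of $q_i$ and $g\le0$
to its right, so $q_i$ maximizes $u$ globally. Thus $q_i>0$ is a best response
exactly when $g_+\le0\le g_-$, and $q_i=0$ is one exactly when $g_+\le0$. In both
cases this is~\eqref{eq:br}. \qed
\end{proof}

\section{\codename Equilibrium Analysis}
\label{sec:eq}

By Proposition~\ref{prop:br}, the equilibria are the nonzero profiles that
satisfy~\eqref{eq:br} for all $i$. We illustrate this condition before solving it
in general.

\subsection{An example with many equilibria}
\label{sec:example}
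Take the two-miner game of~\cite[Example~1]{KR}, which has $\delta=Q=1$, with
costs $c_1=c_2=1/4$. At $H=1$, condition~\eqref{eq:br} reads
$q_i\le3/4\le2q_i$. Hence $(t,1-t)$ is an equilibrium for every $t\in[3/8,5/8]$.
Individual hashrates can therefore vary between equilibria, and so we solve for
the total first.

\subsection{General analysis}

\begin{lemma}[Condition for an equilibrium hashrate]
\label{lem:total}
A number $H>0$ is the total hashrate of some equilibrium if and only if
\begin{equation}\label{eq:total}
k_-(H)\;\le\;X(p(H))\;\le\;k_+(H).
\end{equation}
\end{lemma}
\begin{proof}
At an equilibrium, summing~\eqref{eq:br} over $i$ gives~\eqref{eq:total}.
Conversely, if~\eqref{eq:total} holds, then $X(p(H))\ge1$ and we may set
\begin{equation}\label{eq:profile}
q_i=H\,\frac{[1-c_i/p(H)]^+}{X(p(H))}.
\end{equation}
These hashrates sum to $H$, and multiplying~\eqref{eq:total} by $q_i/H$
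gives~\eqref{eq:br}. \qed
\end{proof}

The main theorem now follows by writing out~\eqref{eq:total} and~\eqref{eq:br}.

\begin{theorem}[Kiffer and Rajaraman]
\label{thm:main}
Let $Q>0$ and $\delta\in[0,\infty)$, and let $m\ge2$ miners have costs
$0<c_1\le\dots\le c_m<\infty$. Define $c^*$ and $c^\dagger$ as in
Section~\ref{sec:background}, so that $c^\dagger=\infty$ when $m\le\delta+1$.
\begin{enumerate}
\item[(a)] If $c^*>1/Q$, there is exactly one equilibrium. It has
\[
H=\frac1{c^*}<Q,\qquad q_i=\frac1{c^*}\,[1-c_i/c^*]^+.
\]
\item[(b)] If $c^*\le1/Q\le c^\dagger$ (in particular, if $c^*\le1/Q$ and
$m\le\delta+1$), an equilibrium exists. The equilibria are exactly the profiles
with $H=Q$ in which $q_i=0$ whenever $c_i\ge1/Q$, and
\[
\frac{Q-c_iQ^2}{\delta+1}\le q_i\le Q-c_iQ^2\qquad\text{whenever } c_i<1/Q.
\]
\item[(c)] If $c^\dagger<1/Q$ (so that $m>\delta+1$), there is exactly one
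equilibrium. It has
\[
H=\Bigl(\frac{Q^\delta}{c^\dagger}\Bigr)^{1/(\delta+1)}>Q,\qquad
q_i=\frac{H}{\delta+1}\,[1-c_i/c^\dagger]^+.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The yield $p(H)$ is above, at, or below $1/Q$ according as $H$ is below, at, or
above $Q$. So, by~\eqref{eq:signs},
\[
\begin{array}{lcl}
H<Q\text{ and \eqref{eq:total} holds} &\iff& p(H)=c^*>1/Q,\\[2pt]
H=Q\text{ and \eqref{eq:total} holds} &\iff& c^*\le p(H)=1/Q\le c^\dagger,\\[2pt]
H>Q\text{ and \eqref{eq:total} holds} &\iff& p(H)=c^\dagger<1/Q.
\end{array}
\]
Since $p$ is a bijection, the three lines have a solution $H$ precisely under the
hypotheses of (a), (b) and (c) respectively, and that solution is the stated one.
Since $c^*\le c^\dagger$, exactly one of these hypotheses holds. By
Lemma~\ref{lem:total}, an equilibrium exists and every equilibrium has the stated
total.

By Proposition~\ref{prop:br}, the equilibria are the profiles with this total
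that satisfy~\eqref{eq:br} for all $i$. In (a) and (c), condition~\eqref{eq:br}
is the equation $q_i=H[1-c_i/p(H)]^+/k(H)$. In (b), it reads
$q_i\le[Q-c_iQ^2]^+\le(\delta+1)q_i$. These are the stated descriptions. \qed
\end{proof}

The yield also gives a quick route to Corollaries~1 and~2 of~\cite{KR}.

\begin{corollary}
\label{cor:median}
In the setting of Theorem~\ref{thm:main}, the equilibrium yield is the median
$\pi$ of $c^*$, $1/Q$ and $c^\dagger$, and miner $i$ participates if and only if
$c_i<\pi$. If $\delta$ increases while $Q$ and the costs stay fixed, no
participant leaves and the total hashrate does not increase.
\end{corollary}
\begin{proof}
The three equivalences above give the median, and~\eqref{eq:br} gives the
participation rule. Use tildes for the quantities at an exponent
$\tilde\delta>\delta$. Then $c^*$ is unchanged and
$\tilde c^\dagger\ge c^\dagger$, so $\tilde\pi\ge\pi$. Also $p\ge\tilde p$
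pointwise. Hence $p(\tilde H)\ge\tilde p(\tilde H)=\tilde\pi\ge\pi=p(H)$, which
means $\tilde H\le H$. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} consists of one differentiation, one sum and
one substitution. We now say which steps of the earlier arguments it removes.

\smallskip
\noindent\textbf{Comparison with the original proof.}
Propositions~2--4 of~\cite{KR} derive necessary conditions one regime at a time.
For $H>Q$, they show that the participants are the $n$ cheapest miners for some
$n$, solve for $H$ in terms of $n$ and $c_1+\dots+c_n$, and then recognize the
function $X$. Lemmas~1--3 of~\cite{KR} estimate such partial sums to show that the
regimes exclude one another and that the bounds at $H=Q$ can be met. The case
$m\le\delta+1$ is then argued again.

Here the positive part in~\eqref{eq:br} accounts for non-participants, so $n$ and
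the partial sums never appear. Lemma~\ref{lem:total} is an equivalence, so
exclusion reduces to $c^*\le c^\dagger$. The profile~\eqref{eq:profile} settles
existence in all cases at once. The theorem of~\cite{AW} is no longer an input,
and we recover it at $\delta=0$.

\smallskip
\noindent\textbf{Global optimality.}
For the static reward, \cite{AW} shows that first-order conditions suffice by
proving concavity. That argument does not extend to $\delta>0$. For $S+y>Q$ we have
\[
u''(y)=\frac{(\delta+1)\,Q^\delta\,(\delta y-2S)}{(S+y)^{\delta+3}},
\]
which is positive for large $y$. The general analysis in~\cite{KR} treats the
first-order conditions as sufficient without a separate argument.
Proposition~\ref{prop:br} justifies this: $u'$ need not be monotone, but $u'$
divided by the yield is monotone term by term. No second derivative is needed,
even in the static case.

\section{Related work}
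\label{sec:related}

Theorem~\ref{thm:main} and the monotonicity statements in
Corollary~\ref{cor:median} are due to Kiffer and Rajaraman~\cite{KR}, whose proof
is the only earlier one we know of the full theorem. Their reward is a generalized
proportional rule in the sense of Chen, Papadimitriou and Roughgarden~\cite{CPR}.
The static game is Tullock's contest~\cite{Tullock}, analyzed with asymmetric
players by Hillman and Riley~\cite{HR}. The closest model for our argument is the
treatment of that game by Arnosti and Weinberg~\cite[Section~3.1]{AW}. They define
$X$, characterize equilibria by $q_i/H=[1-c_iH]^+$, and sum over the miners.
Condition~\eqref{eq:br} extends their equation to a reward with a kink.

\codename is also a Cournot oligopoly with inverse demand $p$. Expressing each
player's action through the total, and then imposing consistency, is the technique
of Selten~\cite{Selten} and of Szidarovszky and Yakowitz~\cite{SY}. Cornes and
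Hartley~\cite{CH} developed its formulation in terms of shares. In general the
technique requires one to establish continuity, monotonicity and limits of
implicitly defined replies. Formula~\eqref{eq:profile} lets us skip that work,
including at the kink, where shares are set-valued. The observation that a kink in
demand turns a first-order equation into a pair of inequalities goes back at least
to Sweezy~\cite{Sweezy}.

Monotone elasticity is a known substitute for concavity in Cournot games. Von
Mouche and Quartieri~\cite{MQ} use it, in the form of concave integrated price
flexibility, to study the quasi-concavity of profits and the uniqueness of
equilibrium. Von Mouche and Sato~\cite{MS} combine decreasing price flexibility
with the Selten--Szidarovszky technique to prove uniqueness for a class that
includes pure power prices. The monotonicity of $g$ in Proposition~\ref{prop:br}
is an instance of the same principle. A uniqueness theorem cannot by itself give
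Theorem~\ref{thm:main}, since the game can have a continuum of equilibria, as in
Section~\ref{sec:example}.

\begin{thebibliography}{11}

\bibitem{AW}
Arnosti, N., Weinberg, S.M.: Bitcoin: A natural oligopoly.
arXiv:1811.08572 (2018)

\bibitem{CPR}
Chen, X., Papadimitriou, C., Roughgarden, T.: An axiomatic approach to block
rewards. arXiv:1909.10645 (2019)

\bibitem{CH}
Cornes, R., Hartley, R.: Asymmetric contests with general technologies.
Economic Theory \textbf{26}, 923--946 (2005)

\bibitem{HR}
Hillman, A.L., Riley, J.G.: Politically contestable rents and transfers.
Economics and Politics \textbf{1}, 17--39 (1989)

\bibitem{KR}
Kiffer, L., Rajaraman, R.: HaPPY-Mine: Designing a mining reward function.
In: Financial Cryptography and Data Security (2021). arXiv:2103.12229

\bibitem{MQ}
von Mouche, P., Quartieri, F.: On the uniqueness of Cournot equilibrium in case of
concave integrated price flexibility. Journal of Global Optimization \textbf{57},
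707--718 (2013)

\bibitem{MS}
von Mouche, P., Sato, T.: Cournot equilibrium uniqueness: At 0 discontinuous
industry revenue and decreasing price flexibility. International Game Theory
Review \textbf{21}(2), 1940010 (2019)

\bibitem{Selten}
Selten, R.: Preispolitik der Mehrproduktenunternehmung in der statischen Theorie.
Springer (1970)

\bibitem{Sweezy}
Sweezy, P.M.: Demand under conditions of oligopoly. Journal of Political Economy
\textbf{47}, 568--573 (1939)

\bibitem{SY}
Szidarovszky, F., Yakowitz, S.: A new proof of the existence and uniqueness of the
Cournot equilibrium. International Economic Review \textbf{18}, 787--789 (1977)

\bibitem{Tullock}
Tullock, G.: Efficient rent seeking. In: Toward a Theory of the Rent-Seeking
Society, pp.~97--112. Texas A\&M University Press (1980)

\end{thebibliography}
\end{document}
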